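# A Short Proof of Fixed $T$ Asymptotic Normality in Linear Panel Data Models with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higgins (2021) projects a panel with interactive fixed effects onto the span of its covariates and then applies the principal component estimator. His main theorem states that, with $T$ fixed, the resulting slope estimates are $\sqrt n$ consistent and asymptotically normal without bias, even with a lagged outcome and dependent errors. This paper gives a short, self-contained proof of that theorem under its original assumptions. The original argument expands the objective function using perturbation theory for linear operators. Here no such expansion is needed: three one-line matrix identities reduce the normal equations to those of a linear regression, up to an error that is quadratic in the transformed noise. The same proof applies whenever $T^3/n\to0$.

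## 1 Introduction

This paper concerns the asymptotic theory of the dynamic panel model
$$
y_t=\alpha y_{t-1}+X_t\beta+\Lambda^*f_t^*+\varepsilon_t,\qquad t=1,\dots,T. \tag{1.1}
$$
The $n\times1$ outcome $y_t$ and the $n\times K$ matrix of strictly exogenous covariates $X_t$ are observed. The loadings $\Lambda^*$, factors $f_t^*$ and errors $\varepsilon_t$ are not. The aim is to estimate $\theta:=(\alpha,\beta^\top)^\top$ when the factor term may be correlated with the covariates.

The number of loadings grows with $n$, and as a result the principal component (PC) estimator of Bai (2009) is generally inconsistent when $T$ is fixed. Higgins (2021) overcomes this by first projecting the data onto the column space of the covariates. His main result, Theorem 2 of that paper, is that PC estimation of the projected model has a centred normal limit with $T$ fixed.

Limit theory for estimators of this type has followed three routes. Bai (2009) starts from the first order conditions and expands the estimated factors around a rotation of the true ones. Moon and Weidner (2015, 2017) concentrate out the factor term and expand the resulting sum of eigenvalues by perturbation theory. Higgins takes this second route, obtaining a quadratic approximation whose linear term has five components, four of which must then be shown to be negligible. Phillips and Williams (2024) normalise a block of the factors and treat a closely related estimator as nonlinear least squares in all the parameters jointly. Their result is for a static model with randomly sampled individuals, and so does not contain Higgins's theorem.

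The proof given here expands neither eigenvalues nor estimated factors, and it needs no normalisation, joint Hessian or uniform law of large numbers. The factor term is treated throughout as a single matrix of low rank. Comparing the fitted model with the true one shows that every estimation error is at most of the order of the transformed noise. Three exact identities then write each unwanted term in the normal equations as a product of two such errors. What remains is a linear form in independent variables.

Several of the ingredients have precedents. The rank argument for consistency is that of Moon and Weidner (2015), on which Higgins also builds. The view of constrained least squares as an approximate projection onto a tangent space goes back to Chernoff (1954) and Shapiro (1986). That the difference of two nearby matrices of equal rank has a quadratically small normal component is well known in low rank optimisation (Wei et al., 2016), and the manipulation of generalised inverses is in the style of Wedin (1973). Beyhum and Gautier (2020) exploit a similar product of errors for a two-step estimator in large panels. The contribution of this paper is to combine such identities with the normal equations so as to obtain the whole of Higgins's theorem directly.

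**Outline**: Section 2 defines the estimator and records its normal equations. Section 3 gives its rate of convergence, Section 4 its linear expansion, and Section 5 the main theorem. Section 6 notes two by-products and Section 7 concludes. All proofs are in the Appendix, and none uses a result from Higgins (2021).

**Notation**: For real matrices, $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$. The Frobenius norm is $\|A\|$, the spectral norm is $\|A\|_2$, and the largest absolute row sum is $\|A\|_\infty$. The $r$-th largest singular value is $s_r(A)$, the Moore–Penrose inverse is $A^+$, and $P_A:=AA^+$, $M_A:=I-P_A$. Given a vector $h$ and matrices $A_1,\dots,A_{K+1}$, write $h\cdot A:=\sum_\kappa h_\kappa A_\kappa$. Stochastic orders of matrices refer to the Frobenius norm, and "w.p.a.1" means with probability approaching one. Limits are taken as $n\to\infty$, with the numbers of covariates and factors fixed.

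## 2 Estimation Approach

### 2.1 Transformation

Let $Y$, $X_k$ and $\varepsilon$ be the $n\times T$ matrices holding the outcome, the $k$-th covariate and the errors. Let $W$ be the $T\times T$ matrix with ones on its first superdiagonal and zeros elsewhere. A superscript $0$ marks true values. As in Higgins (2021), the initial condition is included in the factor term by setting $\Lambda^0:=(y_0,\Lambda^*)$ and $F^0:=(\alpha^0e_1,F^*)$, where $e_1$ is the first unit vector and $F^*$ has rows $f_t^{*\top}$. Then
$$
Y=\alpha^0YW+\sum_{k=1}^K\beta_k^0X_k+\Lambda^0F^{0\top}+\varepsilon. \tag{2.1}
$$
The $n\times TK$ matrix $\mathcal X:=(X_1,\dots,X_K)$ is assumed to have full column rank. Put $Q:=\mathcal X(\mathcal X^\top\mathcal X)^{-1/2}$, so that $Q^\top Q=I$ and $QQ^\top=P_{\mathcal X}$. A tilde denotes premultiplication by $Q^\top$.

It is convenient to rescale the transformed matrices. With $G:=(I-\alpha^0W)^{-1}W$, define
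$$
\Gamma:=\frac{\tilde\Lambda^0F^{0\top}}{\sqrt{nT}},\qquad
E:=\frac{\tilde\varepsilon}{\sqrt{nT}},\qquad
Z_{k+1}:=\frac{\tilde X_k}{\sqrt{nT}},\qquad
Z_1:=\sum_{k=1}^K\beta_k^0Z_{k+1}G .
$$
The rescaled outcome is $\bar Y:=\tilde Y/\sqrt{nT}$, and the regressors are $H_1:=\bar YW$ and $H_{k+1}:=Z_{k+1}$ for $k=1,\dots,K$. Equation (2.1) and its solution for $Y$ give
$$
\bar Y=\theta^0\cdot H+\Gamma+E,\qquad H_1=Z_1+\Gamma G+EG. \tag{2.2}
$$

### 2.2 Objective Function

With $R$ factors used in estimation, Higgins's estimator $\hat\theta$ is a minimiser over $\Theta$ of
$$
\mathcal Q(\theta):=\sum_{r>R}s_r(\bar Y-\theta\cdot H)^2=\min_{\operatorname{rank}(L)\le R}\|\bar Y-\theta\cdot H-L\|^2. \tag{2.3}
$$
Let $\hat\Gamma$ be the rank $R$ truncation of the singular value decomposition of $\bar Y-\hat\theta\cdot H$, which attains the inner minimum. Define
$$
\delta:=\hat\theta-\theta^0,\qquad \Delta:=\hat\Gamma-\Gamma,\qquad \hat E:=\bar Y-\hat\theta\cdot H-\hat\Gamma .
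$$
Subtracting (2.2) from the fitted model yields
$$
\delta\cdot Z+\Delta+\delta_1\Gamma G=E-\hat E-\delta_1EG. \tag{2.4}
$$
The residual satisfies the normal equations
$$
\hat\Gamma^\top\hat E=0,\qquad \hat E\hat\Gamma^\top=0,\qquad \langle H_\kappa,\hat E\rangle=0\quad(\kappa=1,\dots,K+1). \tag{2.5}
$$
The first two hold for any truncated singular value decomposition. The last holds whenever $\hat\theta$ is interior to $\Theta$, because $\hat\theta$ minimises the quadratic $\theta\mapsto\|\bar Y-\theta\cdot H-\hat\Gamma\|^2$ over $\Theta$.

## 3 Consistency

The assumptions in this section and the next two are those of Higgins (2021), and they keep his labels.

**Assumption MD** (Model).

(i) $\Theta\subset\mathbb R^{K+1}$ is compact, $|\alpha|<1$ on $\Theta$, and $\theta^0$ is an interior point.

(ii) The fourth moments of the entries of $X_1,\dots,X_K$, $\Lambda^0$ and $F^0$ are uniformly bounded.

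**Assumption CS** (Consistency).

(i) $R\ge R^0:=\operatorname{rank}(\Gamma)$.

(ii) There is a constant $b>0$ such that, w.p.a.1, $\sum_{r>R+R^0}s_r(h\cdot Z)^2\ge b$ for all unit vectors $h\in\mathbb R^{K+1}$.

By the Eckart–Young theorem, Assumption CS(ii) says that, w.p.a.1,
$$
\|h\cdot Z+L\|\ge\sqrt b\,\|h\|\quad\text{for all $h$ and all $L$ with }\operatorname{rank}(L)\le R+R^0. \tag{3.1}
$$
Until Section 5, only the size of the transformed error matters. Let $\eta$ be a positive nonrandom sequence.

**Proposition 1** (Consistency). *Under Assumptions MD and CS, if $E=O_p(\eta)$, then $\delta$, $\Delta$ and $\hat E$ are all $O_p(\eta)$.*

The reason is visible in (2.4). Its right-hand side is of the order of $E$, and its left-hand side differs from $\delta\cdot Z$ by a matrix of rank at most $R+R^0$. The lagged outcome adds nothing to this rank, since the columns of $\Gamma G$ lie in the column space of $\Gamma$.

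## 4 Asymptotic Expansion

The expansion requires that the factors be strong and their number correctly specified.

**Assumption AE** (Asymptotic Expansion).

(i) $R=R^0$, the number of columns of $\Lambda^0$ and $F^0$.

(ii) $\tilde\Lambda^{0\top}\tilde\Lambda^0/n$ has a finite, positive definite probability limit.

(iii) If $T\to\infty$, the same is true of $F^{0\top}F^0/T$.

When $T$ is fixed, $F^0$ does not vary with $n$ and has full column rank by (i). In either case, therefore, both Gram matrices have inverses that are $O_p(1)$.

For a $TK\times T$ matrix $A$, define $A^\perp:=M_{\tilde\Lambda^0}AM_{F^0}$. This map is an orthogonal projection for $\langle\cdot,\cdot\rangle$, and
$$
A-A^\perp=P_{\tilde\Lambda^0}A+M_{\tilde\Lambda^0}AP_{F^0}. \tag{4.1}
$$
Define the matrix $D$, which is the same as Higgins's, and the score vector $c$ by
$$
D_{\kappa\kappa'}:=\langle Z_\kappa^\perp,Z_{\kappa'}^\perp\rangle,\qquad c_\kappa:=\langle Z_\kappa^\perp,\tilde\varepsilon\rangle .
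$$

**Proposition 2** (Asymptotic Expansion). *Under Assumptions MD, CS and AE, if $E=O_p(\eta)$ and $\eta\to0$, then $D\succeq bI$ w.p.a.1 and*
$$
\hat\theta-\theta^0=\frac{1}{\sqrt{nT}}D^{-1}c+O_p(\eta^2). \tag{4.2}
$$

This is the step for which Higgins uses perturbation theory. In its place stand the identities
$$
P_{\tilde\Lambda^0}\hat E=-(\Delta\Gamma^+)^\top\hat E,\qquad
\hat EP_{F^0}=-\hat E(\Gamma^+\Delta)^\top,\qquad
\Delta^\perp=(\Delta\hat\Gamma^+\Delta)^\perp. \tag{4.3}
$$
Each right-hand side contains two of the quantities bounded in Proposition 1. Up to $O_p(\eta^2)$, the projection $A\mapsto A^\perp$ therefore leaves the residual unchanged and removes the error in the estimated factor term. To this order, $\delta$ is the coefficient in a linear regression of $E$ on $Z_1^\perp,\dots,Z_{K+1}^\perp$.

## 5 Asymptotic Distribution

It remains to bound $E$ and to show that $c$ is approximately normal. This is where the assumptions on the errors enter.

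**Assumption ER\*** (Error). $\varepsilon=\Sigma_n^{1/2}U\Sigma_T^{1/2}$. The nonrandom matrices $\Sigma_n^{1/2}$ and $\Sigma_T^{1/2}$ are symmetric, with eigenvalues at least $a_0$ and absolute row sums at most $a_1$, for constants $0<a_0\le a_1<\infty$. The matrix $U$ is independent of $(\mathcal X,\Lambda^0,F^0)$. Its entries $u_{it}$ are i.i.d. with mean zero, variance one and bounded fourth moment.

**Assumption AD** (Asymptotic Distribution). For every $\mathcal X$, the entries of $\Sigma_n^{1/2}P_{\mathcal X}\Sigma_n^{1/2}$ are dominated in absolute value by those of one nonrandom matrix with uniformly bounded absolute row and column sums.

Under Assumption ER\*, the score is a weighted sum of the $u_{it}$:
$$
c_\kappa=\langle A_\kappa,U\rangle,\qquad A_\kappa:=\Sigma_n^{1/2}QZ_\kappa^\perp\Sigma_T^{1/2}. \tag{5.1}
$$
Let $\mathcal C$ be the $\sigma$-algebra generated by $(\mathcal X,\Lambda^0,F^0)$, and put $\tilde\Sigma_n:=Q^\top\Sigma_nQ$. The covariance matrix of $c$ given $\mathcal C$ is Higgins's matrix $\Omega$:
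$$
\Omega_{\kappa\kappa'}:=\langle A_\kappa,A_{\kappa'}\rangle=\operatorname{vec}(Z_\kappa^\perp)^\top(\Sigma_T\otimes\tilde\Sigma_n)\operatorname{vec}(Z_{\kappa'}^\perp). \tag{5.2}
$$
The next result ensures that no single term dominates the sum (5.1).

**Proposition 3** (Negligible Weights). *Under Assumptions MD, AE, AD and ER\*, $\max_{i,t}|(A_\kappa)_{it}|=o_p(1)$ for every $\kappa$.*

The main result follows from Propositions 2 and 3.

**Theorem 1** (Fixed $T$). *Let Assumptions MD, CS, AE, AD and ER\* hold, and let $n\to\infty$ with $T$ fixed or, more generally, with $T^3/n\to0$. Put $V:=D^{-1}\Omega D^{-1}$. Then*
$$
V^{-1/2}\sqrt{nT}(\hat\theta-\theta^0)\xrightarrow{d}\mathcal N(0,I_{K+1}). \tag{5.3}
$$
*If $V\xrightarrow{p}V_0$, then also*
$$
\sqrt{nT}(\hat\theta-\theta^0)\xrightarrow{d}\mathcal N(0,V_0), \tag{5.4}
$$
*where the limit is a normal mixture if $V_0$ is random.*

With $T$ fixed, this is Theorem 2 of Higgins (2021). The limit is written there as $\mathcal N(0,D^{-1}\Omega D^{-1})$, although $D$ and $\Omega$ depend on the sample. That can be read as a statement about the standardised estimator or in terms of probability limits, and (5.3) and (5.4) cover both readings.

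**Remark 1.** When $T$ grows, Higgins derives a limit distribution under a further restriction on serial dependence, his Assumption BE. Without it, his Proposition 3 gives $\sqrt{nT}$ consistency for $T^3/n\to0$, and he anticipates that there is no bias in this range. Theorem 1 confirms this. His Theorem 1, which describes the biases when $T/n$ may have a positive limit, is a separate result and is not reproved here.

## 6 Further Matter

### 6.1 An Alternative to Assumption AD

Assumption AD excludes some familiar designs. Suppose that $\Sigma_n=I$, $n>TK$ and $\mathcal X$ has an everywhere positive density. For $i\ne j$, the entry $(P_{\mathcal X})_{ij}$ equals $1/2$ when the span of $\mathcal X$ contains $e_i+e_j$ and is orthogonal to $e_i-e_j$. It therefore exceeds $1/4$ with positive probability, so no dominating matrix has bounded row sums. The proof uses Assumption AD only once, and a standard rank condition can take its place.

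**Corollary 1** (Nonsingular Design). *Theorem 1 remains true if Assumption AD is replaced by $\|(\mathcal X^\top\mathcal X/n)^{-1}\|_2=O_p(1)$.*

### 6.2 Other Error Processes

Proposition 2 involves no independence assumption, so it can be paired with any central limit theorem for $\mathcal X^\top\varepsilon$. This allows for conditional heteroskedasticity, and for correlation between the errors and the initial condition.

**Corollary 2** (General Errors). *Let Assumptions MD, CS and AE hold, with $T$ fixed and $F^0$ nonrandom. Suppose that $\mathcal X^\top\mathcal X/n$ and $\mathcal X^\top\Lambda^0/n$ have nonrandom probability limits, the first positive definite. If $\mathcal X^\top\varepsilon/\sqrt n$ has a centred normal limit, then so does $\sqrt{nT}(\hat\theta-\theta^0)$.*

## 7 Conclusion

The fixed $T$ theorem of Higgins (2021) follows from the normal equations of least squares. The transformation reduces the noise to order $\eta=\sqrt{T/n}$. A rank argument passes this order on to every estimation error, and the identities (4.3) show that the estimator is linear in the noise up to order $\eta^2$. Any bias due to dynamics or dependent errors is confined to this remainder, which is negligible whenever $T^3/n\to0$.

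## Appendix A. Proofs

Beyond elementary linear algebra and probability, three classical results are used.

- **Eckart and Young (1936).** The minimum of $\|A-L\|^2$ over $\operatorname{rank}(L)\le r$ is $\sum_{j>r}s_j(A)^2$. It is attained by truncating the singular value decomposition of $A$.
- **Weyl's inequality** (Horn and Johnson, 2013, Section 7.3). $|s_r(A)-s_r(B)|\le\|A-B\|_2$.
- **The Berry–Esseen inequality** (Feller, 1971, Section XVI.5). If the $\xi_j$ are independent and centred, with variances summing to one, then $\sup_x|\Pr(\sum_j\xi_j\le x)-\Phi(x)|\le6\sum_j\mathbb E|\xi_j|^3$, where $\Phi$ is the standard normal distribution function.

Assumption MD(i) gives $|\delta_1|\le2$ and $\|G\|_2\le(1-|\alpha^0|)^{-1}$. Assumption MD(ii) and Markov's inequality then give $Z_\kappa=O_p(1)$ and $\Gamma=O_p(1)$. These bounds are used without further comment.

### A.1 Proof of Proposition 1

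The pair $(\theta^0,\Gamma)$ is feasible in (2.3), so $\|\hat E\|\le\|E\|$. The right-hand side of (2.4) thus has norm at most $2(1+\|G\|_2)\|E\|$. On the left-hand side,
$$
\Delta+\delta_1\Gamma G=\hat\Gamma-\Gamma(I-\delta_1G)
$$
has rank at most $R+R^0$. Hence (3.1) gives $\delta=O_p(\eta)$. Every term of (2.4) other than $\Delta$ is now known to be $O_p(\eta)$, so $\Delta$ is too. ∎

### A.2 Proof of Proposition 2

By (4.1), $h\cdot Z-(h\cdot Z)^\perp$ has rank at most $2R=R+R^0$. Hence (3.1) gives $h^\top Dh=\|(h\cdot Z)^\perp\|^2\ge b\|h\|^2$ for all $h$, w.p.a.1.

By Assumption AE, $\Gamma\Gamma^+=P_{\tilde\Lambda^0}$, $\Gamma^+\Gamma=P_{F^0}$ and
$$
\|\Gamma^+\|_2=s_R(\Gamma)^{-1}\le s_R(\tilde\Lambda^0/\sqrt n)^{-1}s_R(F^0/\sqrt T)^{-1}=O_p(1).
$$
Since $\Delta=o_p(1)$, Weyl's inequality gives $s_R(\hat\Gamma)\ge s_R(\Gamma)/2$ w.p.a.1. As $\hat\Gamma$ has rank at most $R$, it follows that $\|\hat\Gamma^+\|_2=O_p(1)$.

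The identities (4.3) are verified as follows:
$$
\begin{aligned}
P_{\tilde\Lambda^0}\hat E&=(\Gamma^+)^\top\Gamma^\top\hat E=-(\Gamma^+)^\top\Delta^\top\hat E,\\
\hat EP_{F^0}&=\hat E\,\Gamma^\top(\Gamma^+)^\top=-\hat E\Delta^\top(\Gamma^+)^\top,\\
\Delta^\perp&=M_{\tilde\Lambda^0}\hat\Gamma\,\hat\Gamma^+\,\hat\Gamma M_{F^0}=M_{\tilde\Lambda^0}\Delta\,\hat\Gamma^+\Delta M_{F^0}.
\end{aligned}
$$
The first two lines use the symmetry of the projectors, $\Gamma=\hat\Gamma-\Delta$ and (2.5). The third uses $\hat\Gamma=\hat\Gamma\hat\Gamma^+\hat\Gamma$, $M_{\tilde\Lambda^0}\Gamma=0$ and $\Gamma M_{F^0}=0$. By Proposition 1, all three matrices are $O_p(\eta^2)$.

In particular, $\hat E=\hat E^\perp+O_p(\eta^2)$ by (4.1). Now apply the projection to (2.4). Since $(\Gamma G)^\perp=0$, while $\Delta^\perp$ and $\delta_1EG$ are $O_p(\eta^2)$,
$$
\hat E=(E-\delta\cdot Z)^\perp+O_p(\eta^2). \tag{A.1}
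$$
By (2.2), $H_\kappa=O_p(1)$ and $H_\kappa^\perp=Z_\kappa^\perp+O_p(\eta)$. By Proposition 1, $E-\delta\cdot Z=O_p(\eta)$ and $\hat\theta$ is interior to $\Theta$ w.p.a.1. Substituting (A.1) into the last equation of (2.5) therefore gives
$$
0=\langle H_\kappa^\perp,E-\delta\cdot Z\rangle+O_p(\eta^2)
=\langle Z_\kappa^\perp,E-\delta\cdot Z\rangle+O_p(\eta^2)
=\frac{c_\kappa}{\sqrt{nT}}-(D\delta)_\kappa+O_p(\eta^2).
$$
Multiplying by $D^{-1}$ yields (4.2). ∎

### A.3 Proof of Proposition 3

Let $\rho(A)$ be the largest Euclidean length of a row of $A$. This is a norm, and
$$
\max_{i,j}|A_{ij}|\le\rho(A)\le\|A\|,\qquad \rho(B_1AB_2)\le\|B_1\|_\infty\,\rho(A)\,\|B_2\|_2. \tag{A.2}
$$
If $A$ is $n\times m$ and its entries have fourth moments at most $C$, then $\mathbb E\rho(A)^4\le\sum_i\mathbb E(\sum_jA_{ij}^2)^2\le Cnm^2$. Hence
$$
\rho(A)/\sqrt{nm}=O_p(n^{-1/4}). \tag{A.3}
$$
Put $\bar\Lambda:=\Lambda^0/\sqrt n$. Since $QZ_{k+1}=X_k/\sqrt{nT}$ and $QZ_1=\sum_k\beta_k^0QZ_{k+1}G$, it follows that $\rho(\bar\Lambda)$ and every $\rho(QZ_\kappa)$ are $o_p(1)$.

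Write $B:=\Sigma_n^{1/2}$ and $J_\kappa:=(Q^\top\bar\Lambda)^+Z_\kappa$. Then $J_\kappa=O_p(1)$ by Assumption AE(ii), and $QP_{\tilde\Lambda^0}Z_\kappa=P_{\mathcal X}\bar\Lambda J_\kappa$. Thus
$$
A_\kappa=\big(BQZ_\kappa-BP_{\mathcal X}\bar\Lambda J_\kappa\big)M_{F^0}\Sigma_T^{1/2}.
$$
Because $\|B\|_\infty$ and $\|\Sigma_T^{1/2}\|_2$ are at most $a_1$, it suffices by (A.2) to show that
$$
\rho(BP_{\mathcal X}\bar\Lambda)=o_p(1). \tag{A.4}
$$
The left-hand side is at most $\|BP_{\mathcal X}B\|_\infty\,\rho(B^{-1}\bar\Lambda)$, and the first factor is bounded by Assumption AD.

For the second factor, approximate $B^{-1}$ by a polynomial in $B$, a device familiar from Demko et al. (1984). The matrix $N:=I-B/a_1$ satisfies $\|N\|_\infty\le2$ and $\|N\|_2\le q:=1-a_0/a_1<1$. For every $m\ge1$, $B^{-1}=a_1^{-1}\sum_{j=0}^{m-1}N^j+B^{-1}N^m$, so
$$
\rho(B^{-1}\bar\Lambda)\le a_1^{-1}2^m\rho(\bar\Lambda)+a_0^{-1}q^m\|\bar\Lambda\|.
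$$
Here $\rho(\bar\Lambda)=o_p(1)$ and $\|\bar\Lambda\|=O_p(1)$. Letting $n\to\infty$ and then $m\to\infty$ proves (A.4). ∎

### A.4 Proof of Theorem 1

Assumption ER\* gives
$$
\mathbb E\big[\|\tilde\varepsilon\|^2\mid\mathcal C\big]=\operatorname{tr}(\tilde\Sigma_n)\operatorname{tr}(\Sigma_T)\le a_1^4KT^2 .
$$
Proposition 2 therefore applies with $\eta=\sqrt{T/n}$, and
$$
\sqrt{nT}(\hat\theta-\theta^0)=D^{-1}c+O_p\big(\sqrt{T^3/n}\big)=D^{-1}c+o_p(1). \tag{A.5}
$$
The event $D\succeq bI$ belongs to $\mathcal C$ and has probability tending to one, so attention can be restricted to it. On this event,
$$
h^\top\Omega h=\|h\cdot A\|^2\ge a_0^4\,h^\top Dh\ge a_0^4b\|h\|^2 .
$$
In particular, $V^{-1}=D\Omega^{-1}D=O_p(1)$.

Let $h$ be any nonzero $\mathcal C$-measurable vector, possibly depending on $n$. By (5.1),
$$
\frac{h^\top c}{\sqrt{h^\top\Omega h}}=\sum_{i,t}w_{it}u_{it},\qquad w:=\frac{h\cdot A}{\|h\cdot A\|}.
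$$
The weights are $\mathcal C$-measurable and their squares sum to one. The lower bound on $\|h\cdot A\|$ and Proposition 3 give $\sum|w_{it}|^3\le\max|w_{it}|=o_p(1)$. Apply the Berry–Esseen inequality conditionally on $\mathcal C$ and take expectations. By bounded convergence,
$$
\Pr(h^\top c\le x)-\mathbb E\,\Phi\big(x/\sqrt{h^\top\Omega h}\big)\to0\quad\text{for every }x. \tag{A.6}
$$

Fix a nonzero vector $g$. The choice $h=D^{-1}V^{-1/2}g$ has $h^\top\Omega h=\|g\|^2$, so (A.5), (A.6) and the Cramér–Wold device give (5.3). The choice $h=D^{-1}g$ has $h^\top\Omega h=g^\top Vg$. If $V\xrightarrow{p}V_0$, this converges to $g^\top V_0g$, which is almost surely positive because $V^{-1}=O_p(1)$. The same argument then gives (5.4). ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** Assumption AD was used only to obtain (A.4). Write
$$
P_{\mathcal X}\bar\Lambda=(\mathcal X/\sqrt n)(\mathcal X^\top\mathcal X/n)^{-1/2}Q^\top\bar\Lambda .
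$$
Then (A.2) and (A.3) give $\rho(BP_{\mathcal X}\bar\Lambda)=O_p(T^{1/2}n^{-1/4})=o_p(1)$. ∎

**Corollary 2.** The matrix $\tilde\varepsilon=(\mathcal X^\top\mathcal X/n)^{-1/2}\mathcal X^\top\varepsilon/\sqrt n$ has a centred normal limit, so Proposition 2 applies with $\eta=n^{-1/2}$. The matrices $Z_\kappa$ and $\tilde\Lambda^0/\sqrt n$ have nonrandom probability limits, the latter of full column rank. Hence $Z_\kappa^\perp$ and $D^{-1}$ also have nonrandom limits, and Slutsky's theorem applied to $D^{-1}c$ completes the proof. ∎
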